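\documentclass[12pt]{iopart}

\usepackage{iopams}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par\smallskip\noindent{\bf Proof.}\ }{\hfill\opensquare\par\medskip}

\newcommand{\g}{\mathfrak{g}}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\Ad}{\mathrm{Ad}}

\begin{document}

\title[Cubic polynomials on Lie groups: invariant tori]{Cubic polynomials on compact semisimple Lie groups: invariant tori near every geodesic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A cubic polynomial in Euclidean space has bounded speed only if it is a geodesic. We prove that on every compact connected semisimple Lie group $G$ with a bi-invariant metric, each neighbourhood of the initial data of a geodesic contains a set of positive measure of Riemannian cubics which are quasi-periodic and have uniformly small acceleration for all time. These cubics fill invariant tori of dimension $\dim G+\mathrm{rank}\,G$, the dimension that complete integrability of the reduced Hamiltonian system would give. On a compact connected group which is not semisimple, the cubics of bounded speed have measure zero. The proof constructs, by induction on the rank, elliptic relative equilibria whose frequencies are linearly independent functions of the momenta, and then applies KAM theory. On $SO(3)$ and on round spheres of dimension at least two, we also find open sets of cubics of bounded speed arbitrarily near every geodesic.
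\end{abstract}

\maketitle

%%--------------------------------------------------------
\section{Introduction}

A Riemannian cubic polynomial, or simply a cubic, is a curve $x$ in a Riemannian manifold which satisfies
\begin{equation}\label{eq:cubic}
\frac{\mathrm{D}^3\dot x}{\mathrm{d}t^3}+\mathrm{R}\left(\frac{\mathrm{D}\dot x}{\mathrm{d}t},\dot x\right)\dot x=0,
\end{equation}
where $\mathrm{R}$ is the curvature tensor. Cubics are the critical curves of the integral of the squared covariant acceleration. They were proposed for interpolation in \cite{NHP} and developed on Lie groups and symmetric spaces in \cite{CSL}. On a compact Lie group $G$ with a bi-invariant metric, (\ref{eq:cubic}) becomes
\begin{equation}\label{eq:quadratic}
Y^{(3)}+[Y,\ddot Y]=0,\qquad Y=x^{-1}\dot x.
\end{equation}
For $SO(3)$, Noakes studied the growth and the asymptotic axes of the solutions \cite{No03,No04} and approximated nearly geodesic cubics on bounded time intervals \cite{No11}. He also showed how to recover $x$ from a generic $Y$ by quadrature on a semisimple group \cite{No06}.

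Abrunheiro, Camarinha and Clemente-Gallardo \cite{ACC} wrote (\ref{eq:quadratic}) as a Hamiltonian system, carried out its Marsden--Weinstein reduction and counted the commuting integrals which the symmetries provide. Their aim was to approach the integrability of the system, but already for $SO(3)$ these integrals are one short of what the Liouville--Arnold theorem requires. For the sphere $S^2$, the computations of Balseiro, Cabrera, Stuchi and Koiller \cite{BCSK} suggest that the system is not integrable, and they also show zones which appear to be filled by invariant tori. This leaves the question of whether the conclusion of the Liouville--Arnold theorem holds on a substantial part of the phase space. We are not aware of a proof, for any group, that the cubics of bounded speed form a set of positive measure.

The main goal of this paper is to answer this question for all compact connected Lie groups. Let $n$ be the dimension of $G$ and $r$ its rank. If $G$ is semisimple, we prove (theorem \ref{th:main}) that every neighbourhood of the initial data of a geodesic contains a set of positive measure of cubics of the form
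\begin{equation}\label{eq:form}
x(t)=\exp(tA)\,\Theta(t\omega)\exp(-tB),
\end{equation}
where $\Theta:\mathbb{T}^{n-r}\to G$ is analytic and $\omega$ is Diophantine. Their speed is almost constant and their acceleration is small for all time. They fill invariant tori of dimension $n+r$, which project to Lagrangian tori of the fully reduced system. If $G$ is not semisimple, almost every cubic has unbounded speed. For $SO(3)$ and the round spheres $S^N$, $N\geq2$, a separate argument gives open sets of cubics of bounded speed (theorem \ref{th:sphere}).

The geodesics are unstable and highly resonant solutions, so KAM theory does not apply to them directly. We apply it near cubics which are products of two one-parameter subgroups. Such cubics were characterized in \cite{No11}, and the analogous elastic curves were studied in \cite{GN}. The main work is to find linearly stable ones near each geodesic and to exclude every linear relation among their $n-r$ frequencies, regarded as functions of the momenta. The plan of checking this weak nondegeneracy condition by induction and complex continuation is borrowed from Herman and F\'ejoz's proof of Arnold's theorem on planetary motion \cite{Fe}. Our induction has two different steps. We pass from $\su(k)$ to $\su(k+1)$ by a bifurcation which stabilizes a neutral direction, and we treat the other simple algebras by splitting off the subalgebra $\su(2)$ of the highest root.

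The paper is organized in the following way. Section 2 fixes the notation and recalls the Hamiltonian system and the KAM theorem that we use. Section 3 computes the frequencies of the relative equilibria and shows that nondegenerate ones are surrounded by invariant tori. Section 4 constructs nondegenerate relative equilibria. The last section contains the two theorems.

%%--------------------------------------------------------
\section{Preliminary notes}

This section collects the conventions and the known results on which the paper relies.

\subsection{The Lie group $G$}

Let $G$ be a compact connected Lie group of dimension $n>0$ and rank $r$, with identity $e$, Lie algebra $\g$ and a bi-invariant metric $\langle\cdot,\cdot\rangle$. We put
\[
d=n-r,
\]
identify $\g^*$ with $\g$ by the metric and use matrix notation for translations. An element of $\g$ is regular if its centralizer is a Cartan subalgebra. Given $X\in\g$ and a unitary representation, $\hat X$ denotes the Hermitian operator by which $-\mathrm{i}X$ acts. The representation will be clear from the context.

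\subsection{The Hamiltonian system and its symmetries}

Following \cite{ACC}, the phase space is $\mathcal{M}=T^*(G\times\g)\simeq G\times\g^3$. We use the coordinates $(x,Y,\xi,\theta)$ in which the canonical one-form is $\langle\theta,x^{-1}\mathrm{d}x\rangle+\langle\xi,\mathrm{d}Y\rangle$. The Hamiltonian is $H=\langle\theta,Y\rangle+\frac12|\xi|^2$, and its vector field $X_H$ is given by
\begin{equation}\label{eq:ham}
\dot x=xY,\qquad \dot Y=\xi,\qquad \dot\xi=-\theta,\qquad \dot\theta=[\theta,Y].
\end{equation}
This system is equivalent to (\ref{eq:quadratic}). Its flow is complete, because $|\theta|$ is constant. Measure on $\mathcal{M}$ means the product of Haar and Lebesgue measures.

The group $G\times G$ acts by
\[
(g_1,g_2)\cdot(x,Y,\xi,\theta)=(g_1xg_2^{-1},\Ad_{g_2}Y,\Ad_{g_2}\xi,\Ad_{g_2}\theta).
\]
The action is a cotangent lift and preserves $H$. Its equivariant momentum map is
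\begin{equation}\label{eq:J}
J=(\Ad_x\theta,-\mu),\qquad \mu=\theta-[Y,\xi].
\end{equation}
We write $X_{A,B}$ for the vector field generated by $(A,B)\in\g\oplus\g$.

By a {\it KAM torus} we mean the image of an analytic immersion $\mathbb{T}^{n+r}\to\mathcal{M}$ which takes a linear flow to the flow of (\ref{eq:ham}), and on which all cubics have the form (\ref{eq:form}). The group $G\times G$ maps KAM tori to KAM tori.

\subsection{R\"ussmann's theorem}

A vector $\omega\in\R^k$ is Diophantine if there are $c,\tau>0$ such that $|j\cdot\omega|\geq c|j|^{-\tau}$ for all nonzero $j\in\mathbb{Z}^k$.

\begin{theorem} \cite{Ru,Se} \label{th:russ}
Let $\mathcal{B}\subset\R^k$ be a closed ball and let $K_\varepsilon(I,\varphi)$ be real analytic in $(I,\varphi,\varepsilon)$ near $\mathcal{B}\times\mathbb{T}^k\times\{0\}$. Suppose that $K_0$ depends only on $I$ and that the $k$ functions $\partial K_0/\partial I_j$ are linearly independent over $\R$. Fix a neighbourhood of $\mathcal{B}\times\mathbb{T}^k$. For all small $\varepsilon$, it contains a set of positive measure filled by analytically embedded invariant $k$-tori of the Hamiltonian $K_\varepsilon$, on each of which the flow is analytically conjugate to a Diophantine linear flow.
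\end{theorem}

%%--------------------------------------------------------
\section{Relative equilibria of the Hamiltonian system}

The aim of this section is to reduce the existence of KAM tori to an algebraic property of a pair of elements of $\g$. Here and in section 4, $G$ is semisimple.

\subsection{Helical pairs}

We call $(A,B)\in\g\oplus\g$ a {\it helical pair} if
\begin{equation}\label{eq:helical}
[A,[B,[B,A]]]=0.
\end{equation}
This is Noakes's condition for $\exp(tA)\exp(-tB)$ to be a cubic \cite{No11}. By the Jacobi identity it is symmetric in $A$ and $B$, and it is preserved when $A$ and $B$ are rescaled independently.

Comparison with (\ref{eq:ham}) shows that $X_H=X_{A,B}$ at the point $(e,Y,\xi,\theta)$ if and only if $(A,B)$ is helical and
\begin{equation}\label{eq:P}
Y=A-B,\qquad \xi=[B,A],\qquad \theta=-[B,[B,A]].
\end{equation}
We denote this point by $P(A,B)$. Every relative equilibrium is a left translate of such a point. At $P(A,B)$ we have
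\begin{equation}\label{eq:thetamu}
\fl \hat\theta=[\hat B,[\hat B,\hat A]],\qquad \hat\mu=-[\hat A,[\hat A,\hat B]],\qquad [A,\theta]=[B,\mu]=0.
\end{equation}

Let $\mathfrak{c}(A,B)$ be the common centralizer of $A$ and $B$ in $\g$. If $\theta$ and $\mu$ are regular, the isotropy algebra of $P(A,B)$ is $\{(C,C):C\in\mathfrak{c}(A,B)\}$. Indeed, an element of the isotropy algebra has the form $(C,C)$ with $C$ commuting with $\theta$ and $\mu$, and hence with $A$ and $B$. The converse is clear.

For two operators on the same space put
\[
D(\alpha,\beta)=\det(2\alpha\beta-\beta\alpha).
\]
If $V\subset\g^{\C}$ is a complex subspace invariant under $A$ and $B$, we let $\hat A$ and $\hat B$ act on $V$ and define
\[
Q_V(\sigma)=D(\sigma+\hat A,\sigma+\hat B).
\]
This is a monic polynomial of degree $2\dim V$. For $V=\g^{\C}$ we write $Q$.

\begin{lemma}\label{le:char}
Let $(A,B)$ be a helical pair.
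\begin{itemize}
\item[(i)] In any unitary representation, $D(\hat A+u,\hat B+v)$ equals $D(\hat B+v,\hat A+u)$ and is a real polynomial in $u,v$. If $V=\overline V$, then $Q_V$ is even.
\item[(ii)] Suppose that $\theta$ and $\mu$ are regular and that $V$ is orthogonal to $\mathfrak{c}(A,B)$. Let $\mathcal{L}$ be the linearization of $X_H-X_{A,B}$ at $P(A,B)$. Then the eigenvalues of $\mathcal{L}$ on $V^4\cap\ker\mathrm{d}J$, with multiplicities, are the numbers $\mathrm{i}\sigma$ with $Q_V(\sigma)=0$.
\end{itemize}
\end{lemma}

\begin{pf}
For $\alpha=\hat A+u$ and $\beta=\hat B+v$, expanding (\ref{eq:helical}) gives
\[
\alpha(2\beta\alpha-\alpha\beta)\beta=\beta(2\alpha\beta-\beta\alpha)\alpha.
\]
Thus $D(\alpha,\beta)=D(\beta,\alpha)$. For real $u,v$ these two numbers are complex conjugates, so they are real. If $V=\overline V$, then $Q_V$ is also a real polynomial in $\mathrm{i}\sigma$, so it is even.

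For (ii), put $\alpha=s+\ad_A$ and $\beta=s+\ad_B$. The operator $s-\mathcal{L}$ takes $(\zeta_1,\zeta_2,\zeta_3,\zeta_4)$ to
\[
(\alpha\zeta_1-\zeta_2,\ \beta\zeta_2-\zeta_3,\ \beta\zeta_3+\zeta_4,\ \alpha\zeta_4-\ad_\theta\zeta_2).
\]
Since $\ad_\theta=-[\beta,[\beta,\alpha]]$, its determinant on $V^4$ is
\[
\det\alpha\,\det(\alpha\beta^2+\ad_\theta)=\det\alpha\,\det\beta\;D(\alpha,\beta).
\]
The map $\mathrm{d}J$ takes $V^4$ into $V^2$ and $(V^\perp)^4$ into $(V^\perp)^2$. Its image is the orthogonal complement of the isotropy algebra, so it takes $V^4$ onto $V^2$. As $J$ is conserved and equivariant, $\mathrm{d}J\circ\mathcal{L}=-(\ad_A\oplus\ad_B)\circ\mathrm{d}J$. The quotient of $V^4$ by the kernel of $\mathrm{d}J$ therefore contributes the factor $\det\alpha\det\beta$, and the kernel contributes $D(\alpha,\beta)$. Now put $s=\mathrm{i}\sigma$.
\end{pf}

\subsection{Reduction near a helical pair}\label{ss:red}

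Suppose that $\theta$ and $\mu$ are regular at $P=P(A,B)$. The stabilizer of $J(P)$ is then a maximal torus $T$ of $G\times G$, whose Lie algebra $\mathfrak{T}$ contains $(A,B)$. Let $\Sigma$ be the preimage under $J$ of the open Weyl chamber of $\mathfrak{T}$ containing $J(P)$. By the symplectic cross-section theorem \cite{GS}, $\Sigma$ is a symplectic submanifold of dimension $2d+4r$, and $(G\times G)\times_T\Sigma$ is an open subset of $\mathcal{M}$. Both $T$ and the flow preserve $\Sigma$.

Suppose also that $\mathfrak{c}(A,B)=0$. Then the $2r$ components of $\lambda=J|_\Sigma$ are independent at $P$ and in involution. They extend to analytic Darboux coordinates
\[
(z,\lambda,\psi)\in\R^{2d}\times\mathfrak{T}\times\mathfrak{T}
\]
near $P$, in which $T$ translates $\psi$ and $H=H_\lambda(z)$. This is the reduced system, with $d$ degrees of freedom and parameter $\lambda$. The point $P$ gives an equilibrium. The operator $\mathcal{L}$ vanishes on the $\psi$ directions, so by lemma \ref{le:char} the eigenvalues of this equilibrium are the numbers $\mathrm{i}\sigma$, where $\sigma$ runs over the roots of $Q(\sigma)/\sigma^{2r}$.

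We say that a helical pair is {\it elliptic} if $\theta$ and $\mu$ are regular, $\mathfrak{c}(A,B)=0$ and
\begin{equation}\label{eq:freq}
Q(\sigma)=\sigma^{2r}\prod_{j=1}^d(\sigma^2-\omega_j^2)
\end{equation}
with distinct positive numbers $\omega_j$. By the implicit function theorem, the equilibrium then has a unique continuation to nearby $\lambda$. This gives an analytic family of elliptic pairs $(A(\lambda),B(\lambda))$, which contains every nearby helical pair up to conjugation. We say that the pair is {\it nondegenerate} if it is elliptic and the analytic functions $\omega_1(\lambda),\ldots,\omega_d(\lambda)$ are linearly independent. All nearby helical pairs are then nondegenerate. These notions do not depend on the bi-invariant metric.

\begin{lemma}\label{le:crit}
Consider a continuous family of helical pairs with $\theta,\mu$ regular and $\mathfrak{c}(A,B)=0$, parametrized by a connected open subset of a Euclidean space. Suppose that (\ref{eq:freq}) holds with linearly independent real analytic functions $\omega_j$ of the parameters. Then the pairs are nondegenerate for a dense set of parameters.
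\end{lemma}

\begin{pf}
None of the functions $\omega_j$ and $\omega_i\pm\omega_j$, $i\neq j$, vanishes identically, so the pairs are elliptic on a dense set. At such a pair, a linear relation among the $\omega_j(\lambda)$ would hold on an open part of the given family, and hence on all of it.
\end{pf}

\subsection{Invariant tori near a nondegenerate pair}

\begin{prop}\label{pr:kam}
If $(A,B)$ is nondegenerate, then every $(G\times G)$-invariant neighbourhood of $P(A,B)$ contains a set of positive measure which is a union of KAM tori.
\end{prop}

\begin{pf}
After an affine symplectic change of $z$, analytic in $\lambda$, we have
\[
H_\lambda(z)=H_\lambda(0)+\sum_j\pm\omega_j(\lambda)I_j+O(|z|^3),
\]
where the $I_j$ are the actions of symplectic polar coordinates. Regard $\lambda$ as a further set of actions, conjugate to auxiliary angles $\vartheta\in\mathbb{T}^{2r}$, and put
\[
K_\varepsilon=\varepsilon^{-2}\left(H_\lambda(\varepsilon z)-H_\lambda(0)\right)+\sum_{i=1}^{2r}\exp(c\lambda_i).
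\]
The last sum affects only the motion of $\vartheta$. We choose $c>0$ so that the functions $\omega_j$ and $\exp(c\lambda_i)$ are jointly linearly independent, which excludes at most $d$ values. The partial derivatives of $K_0$ with respect to $(I,\lambda)$ are affine in $I$ and linearly independent at $I=0$. So theorem \ref{th:russ} applies on a small ball on which all $I_j>0$ and $\lambda$ is close to $J(P)$.

On each of the resulting tori the first integral $\lambda$ is constant. The torus is Lagrangian, because the restriction of the symplectic form is exact and invariant under a minimal linear flow. It is therefore tangent to the $\vartheta$ directions. The translations of $\vartheta$ commute with the flow, so they are translations in the linearizing coordinates. The quotient by them is an invariant $d$-torus $z=z(\varphi)$ of $H_\lambda$, with flow $\dot\varphi=\omega$. The vector $\omega$ is Diophantine, since the characters of the quotient are characters of the larger torus. By Fubini's theorem, these $d$-tori fill a set of positive measure in the variables $(z,\lambda)$, as close to $P$ as we wish.

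Return to the original coordinates $(z,\lambda,\psi)$. Over such a torus, $\dot\psi$ is an analytic function of $\varphi$. As $\omega$ is Diophantine, this function equals $\Lambda+\omega\cdot\partial\chi/\partial\varphi$ for some $\Lambda\in\mathfrak{T}$ and some analytic $\chi:\mathbb{T}^d\to\mathfrak{T}$. The immersion
\[
\mathbb{T}^d\times T\to\mathcal{M},\qquad(\varphi,g)\mapsto g\exp\chi(\varphi)\cdot(z(\varphi),\lambda,0)
\]
takes the linear flow with velocity $(\omega,\Lambda)$ to the flow of $H$. Its component in $G$ gives cubics of the form (\ref{eq:form}), so its image is a KAM torus. The translates of these tori by $G\times G$ fill a set of positive measure in $(G\times G)\times_T\Sigma$.
\end{pf}

%%--------------------------------------------------------
\section{Construction of nondegenerate pairs}

Let $\mathcal{N}(\g)$ be the closure in $\g\oplus\g$ of the set of nondegenerate pairs. The purpose of this section is to prove that $(0,B)\in\mathcal{N}(\g)$ for every $B\in\g$.

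\subsection{The algebra $\su(2)$}\label{ss:su2}

Consider the Pauli matrices
\[
\tau_1=\left(\begin{array}{cc}0&1\\1&0\end{array}\right),\qquad
\tau_3=\left(\begin{array}{cc}1&0\\0&-1\end{array}\right),
\]
and let $\hat A=a\tau_1$ and $\hat B=b\tau_3$ with $a,b>0$. This pair is helical, with $\hat\theta=4ab^2\tau_1$, $\hat\mu=-4a^2b\tau_3$ and $\mathfrak{c}(A,B)=0$. When $\beta$ is diagonal, the entries of $2\alpha\beta-\beta\alpha$ are $\alpha_{ij}(2\beta_j-\beta_i)$. In the adjoint representation this gives
\[
Q(\sigma)=\sigma^2\left(\sigma^4-4(a^2+b^2)\sigma^2+48a^2b^2\right).
\]
For $a/b<\sqrt3-\sqrt2$ the pair is elliptic. The ratio of the two frequencies is not constant, so the pair is nondegenerate.

In the representation $\C^2$, for $\alpha=u+a\tau_1$ and $\beta=v+b\tau_3$, we get
\begin{equation}\label{eq:matrix}
2\alpha\beta-\beta\alpha=\left(\begin{array}{cc}u(v+b)&a(v-3b)\\ a(v+3b)&u(v-b)\end{array}\right).
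\end{equation}
Its determinant is
\begin{equation}\label{eq:q}
q(u,v)=(u^2-a^2)(v^2-b^2)+8a^2b^2.
\end{equation}
For $|v|<b$ the zeros of $q$ are $u=\pm a\kappa(v)$, where
\[
\kappa(v)=\left(\frac{9b^2-v^2}{b^2-v^2}\right)^{1/2}.
\]
The function $\log\kappa$ is a power series in $v^2$ with positive coefficients. Hence $\kappa\geq3$, $\kappa''>0$, and $\kappa$ increases strictly with $|v|$.

\subsection{The algebras $\su(N)$}

We use the metric $\mathrm{tr}(\hat X_1\hat X_2)$. Embed $\su(k)$, $k\geq2$, in the upper left corner of $\su(k+1)$, and define $Z\in\su(k+1)$ by
\[
\hat Z=\mathrm{diag}(0,\ldots,0,1)-\frac{1}{k+1}.
\]
Let $(A',B')$ be a nondegenerate pair in $\su(k)$. We denote its parameter by $\lambda'$ and its frequencies by $\omega'_l(\lambda')$. For all real $u,v$, the pair $(A'+uZ,B'+vZ)$ is helical. The corresponding point of $\mathcal{M}$ depends only on $y=u-v$, and we call it $P_y$. This pair is not elliptic, since it commutes with $Z$, and nearby cubics can accelerate uniformly in the direction $Z$. We shall confine $y$ by exciting one transverse oscillation.

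Let $V\simeq\C^k$ consist of the matrices whose nonzero entries lie in the last column above the diagonal. With $\hat A'$ and $\hat B'$ acting on $\C^k$, put
\[
F(u,v)=D(\hat A'-u,\hat B'-v).
\]
Let $u_0,\ldots,u_{2k-1}$ be the roots in $u$ of $F(u,u-y)$. Where they are simple, they are analytic functions of $(y,\lambda')$. For the pair $(A'+uZ,B'+vZ)$ we have $Q_V(\sigma)=F(u-\sigma,v-\sigma)$, so the roots of $Q_V$ are the numbers $u-u_j$.

\begin{lemma}\label{le:indA}
Suppose that $A'$ and $B'$ are regular and that the roots $u_j$ are simple at $y=y_0$. Then the functions $\omega'_l$ and $u_j-u_0$, $j\geq1$, of $(y,\lambda')$ are linearly independent.
\end{lemma}

\begin{pf}
A relation has the form $\sum_{j\geq0}c_ju_j=\sum_l\tilde c_l\omega'_l$ with $\sum_jc_j=0$. We continue it analytically in $y$ to a neighbourhood of infinity, along a complex path on which the roots stay simple. One path serves for all nearby $\lambda'$.

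With $g=1-\hat B'/v$ we have
\[
F(u,v)=\det(\hat B'-v)\,\det(2\hat A'-g\hat A'g^{-1}-u).
\]
Conjugation by $g$ takes $2\hat A'-g\hat A'g^{-1}$ to
\[
\hat A'-(\Ad_g-1)^2\hat A'=\hat A'-v^{-2}\hat\theta'+O(v^{-3}).
\]
By lemma \ref{le:char}(i), we can repeat this with the roles of $A'$ and $B'$ exchanged. Let $(a_i,\theta_i)$ be the joint eigenvalues of $(\hat A',\hat\theta')$ and $(b_i,\mu_i)$ those of $(\hat B',\hat\mu')$. For large $y$ the $2k$ roots are therefore
\[
a_i-\theta_iy^{-2}+O(y^{-3}),\qquad y+b_i+\mu_iy^{-2}+O(y^{-3}).
\]
Call their coefficients in the relation $c_i'$ and $c_i''$. The term in $y$ gives $\sum c_i''=0$, and so also $\sum c_i'=0$. The term in $y^{-2}$ gives $\sum c_i'\theta_i=\sum c_i''\mu_i$. The $\theta_i$ and $-\mu_i$ are the components of $\lambda'$, so they vary freely subject to $\sum\theta_i=\sum\mu_i=0$. Thus all $c_i'$ are equal and all $c_i''$ are equal, and so they all vanish. Finally $\tilde c_l=0$ because $(A',B')$ is nondegenerate.
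\end{pf}

\begin{lemma}\label{le:trap}
Let $(A',B')$ be nondegenerate in $\su(k)$, and suppose that the roots $u_j$ are real and simple at some $y_0\in\R$. Put $u_*=u_0(y_0)$ and $v_*=u_*-y_0$. Assume that
\begin{itemize}
\item[(a)] $A=A'+u_*Z$ and $B=B'+v_*Z$ are regular in $\su(k+1)$;
\item[(b)] $\partial_y^2u_0(y_0)>0$;
\item[(c)] $\beta\alpha\beta+\alpha\beta\alpha$ is negative definite on $\C^k$, where $\alpha=\hat A'-u_*$ and $\beta=\hat B'-v_*$.
\end{itemize}
Then $(A,B)\in\mathcal{N}(\su(k+1))$.
\end{lemma}

\begin{pf}
The hypotheses are open and $\mathcal{N}$ is closed, so we may move $(y_0,\lambda')$ slightly. We can then assume that $\hat\theta'$ and $\hat\mu'$ are invertible, so that $\theta$ and $\mu$ are regular in $\su(k+1)$. By lemma \ref{le:indA}, we can also assume that the numbers $\omega'_l$ and $|u_j-u_0|$, $j\geq1$, are distinct.

{\it Step 1: partial reduction.} We work in the cross-section $\Sigma$ through $P_{y_0}$. If $\mathfrak{T}'$ is the algebra attached to $(A',B')$ in subsection \ref{ss:red}, then
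\[
\mathfrak{T}=\mathfrak{T}'\oplus\R(0,-Z)\oplus\R(Z,Z).
\]
The momenta of the three summands are $\lambda'$, $\ell=\langle\mu,Z\rangle$ and $I=\langle\Ad_x\theta-\mu,Z\rangle$. The last summand is the isotropy algebra of $P_{y_0}$. Reduce locally by the first two. This gives a family of Hamiltonian systems with parameters $(\lambda',\ell)$ and with a circle symmetry generated by $I$.

Near $P_{y_0}$, the fixed points of the circle come from the cubics in $S(U(k)\times U(1))$, which is locally the product of $SU(k)$ and a line. The fixed set in the reduced space thus has Darboux coordinates $(z,y,p)$, with $p=\langle\xi,Z\rangle$, and on it
\[
I=0,\qquad H=H_{\mathrm{fix}}:=H'_{\lambda'}(z)+\ell y+\frac{p^2}{2|Z|^2}.
\]
Here $H'_{\lambda'}$ is the reduced Hamiltonian for $SU(k)$, with its equilibrium placed at $z=0$. For $\ell=0$, the points $z=0$, $p=0$ are equilibria. They represent the points $P_y$.

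At such a point, the complexified normal space of the fixed set is the sum of $V^4\cap\ker\mathrm{d}J$ and its conjugate. On the first summand the linearization of $X_I$ is $-\mathrm{i}$. By lemma \ref{le:char}, that of $X_H-uX_I$ has eigenvalues $\mathrm{i}(u-u_j)$. Since the $u_j$ are real and distinct, the normal space splits into $2k$ symplectically orthogonal planes, on which the linearizations satisfy $X_H=u_jX_I$. The splitting is analytic in $(y,\lambda')$.

Extend frames of these planes to an equivariant symplectic trivialization of the normal bundle. The equivariant Darboux--Weinstein theorem \cite{GS}, whose proof by Moser's method is analytic in all variables and parameters, gives Darboux coordinates $(z,y,p,w)$, with $w\in\C^{2k}$, and signs $\epsilon_j$ such that
\[
I=\frac12\sum_{j}\epsilon_j|w_j|^2,
\]
\[
\fl H=H_{\mathrm{fix}}+\frac12\sum_{j}\epsilon_ju_j(y,\lambda')|w_j|^2+O\left(|w|^2(|z|+|p|+|\ell|+|w|)\right).
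\]

{\it Step 2: the new relative equilibria.} For small $\delta>0$, reduce by the circle at the level $I=\epsilon_0\delta^2/2$. We do this by taking $w_0$ real and positive, with $w_0^2=\delta^2-\epsilon_0\sum_{j\geq1}\epsilon_j|w_j|^2$. The other coordinates remain Darboux coordinates. Put
\[
z=\delta\tilde z,\qquad p=\delta\tilde p,\qquad w_j=\delta\tilde w_j,\qquad \ell=\delta^2\tilde\ell.
\]
The function $K=\delta^{-2}(H-H'_{\lambda'}(0))$ is analytic up to $\delta=0$, and
\begin{equation}\label{eq:K}
\fl K=H'_2(\tilde z)+\frac12\sum_{j\geq1}\epsilon_j(u_j-u_0)|\tilde w_j|^2+\frac{\tilde p^2}{2|Z|^2}+\tilde\ell y+\frac{\epsilon_0}{2}u_0(y,\lambda')+O(\delta),
\end{equation}
where $H'_2$ is the quadratic part of $H'_{\lambda'}$. The variables $\tilde z$ and $\tilde w_j$ obey Hamilton's equations for $K$, while
\[
\dot y=\delta\,\partial K/\partial\tilde p,\qquad \dot{\tilde p}=-\delta\,\partial K/\partial y.
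\]

For $\bar y$ near $y_0$, choose $\tilde\ell=-\frac12\epsilon_0\partial_yu_0(\bar y,\lambda')$. When $\delta=0$, the point $y=\bar y$, $\tilde z=0$, $\tilde p=0$, $\tilde w=0$ is a critical point of $K$, and its Hessian is invertible by (b). It continues analytically in $(\lambda',\bar y,\delta)$. For $\delta>0$ we obtain relative equilibria of (\ref{eq:ham}), and hence helical pairs $(A_\delta,B_\delta)$. Their $\theta$ and $\mu$ are regular. Since $w_0\neq0$, the isotropy algebra is zero, so $\mathfrak{c}(A_\delta,B_\delta)=0$. In the space of step 1, the equation for $w_0$ shows that $X_H=(u_0+O(\delta))X_I$ at these points. The remaining part of $\mathfrak{T}$ acts locally freely, so $(A_\delta,B_\delta)\to(A,B)$ as $\delta\to0$ and $(\lambda',\bar y)$ tends to its base value.

{\it Step 3: $\epsilon_0=1$.} By (a), $\hat A_\delta$ and $\hat B_\delta$ have simple spectrum, and they have unit eigenvectors $f_A$ and $f_B$ close to the last basis vector. Choose these with a positive scalar product. Subtract the corresponding eigenvalues to get matrices $\alpha_\delta$ and $\beta_\delta$ with $\alpha_\delta f_A=\beta_\delta f_B=0$. They are close to $\alpha\oplus0$ and $\beta\oplus0$.

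On $\Sigma$, the number $I$ is the eigenvalue of $\hat\theta$ near $0$ minus the eigenvalue of $\hat\mu$ near $0$. By (\ref{eq:thetamu}), the corresponding eigenvectors are $f_A$ and $f_B$. With $f=f_A-f_B$ we get
\begin{eqnarray*}
I&=&f_A^*[\beta_\delta,[\beta_\delta,\alpha_\delta]]f_A+f_B^*[\alpha_\delta,[\alpha_\delta,\beta_\delta]]f_B\\
&=&-2f^*(\beta_\delta\alpha_\delta\beta_\delta+\alpha_\delta\beta_\delta\alpha_\delta)f.
\end{eqnarray*}
The vector $f$ lies in the hyperplane orthogonal to $f_A+f_B$, which is close to $\C^k$. So (c) gives $I\geq0$, that is, $\epsilon_0=1$.

{\it Step 4: the frequencies.} At $\delta=0$ the linearized equations have the simple eigenvalues $\pm\mathrm{i}\omega'_l$ and $\pm\mathrm{i}(u_j-u_0)$, $j\geq1$, and a double eigenvalue $0$. The system is Hamiltonian, so the simple eigenvalues stay imaginary for small $\delta$. The determinant of the linearization is $\delta^2$ times that of the Hessian of $K$. By (\ref{eq:K}), the two remaining eigenvalues are therefore $\pm\mathrm{i}\omega_*$, where
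\[
\omega_*^2=\delta^2\left(\frac{\partial_y^2u_0(\bar y,\lambda')}{2|Z|^2}+O(\delta)\right)>0.
\]
Consider a linear relation among all the frequencies, as functions of $(\lambda',\bar y,\delta)$. Letting $\delta\to0$ and using lemma \ref{le:indA}, we see that all its coefficients vanish except perhaps that of $\omega_*$. That one vanishes too, since $\omega_*\neq0$. Lemma \ref{le:crit} completes the proof.
\end{pf}

\begin{prop}\label{pr:su}
For all $N\geq2$ and $B\in\su(N)$, we have $(0,B)\in\mathcal{N}(\su(N))$.
\end{prop}

\begin{pf}
We represent elements of $\su(k)$ by Hermitian matrices modulo scalars. Adding scalars to $\hat A'$ and $\hat B'$ only translates $u$, $v$ and $y$ in lemma \ref{le:trap}. It suffices to treat a dense set of $B$. After a conjugation and the addition of a scalar, we may thus assume that
\[
\hat B=\mathrm{diag}(b,-b,b_3,\ldots,b_N),\qquad |b_3|<\cdots<|b_N|<b.
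\]
For $2\leq k\leq N$, consider the helical pairs
\[
\fl \hat A_k=a\tau_1\oplus\mathrm{diag}(a\kappa(b_3),\ldots,a\kappa(b_k)),\qquad \hat B_k=b\tau_3\oplus\mathrm{diag}(b_3,\ldots,b_k).
\]
We show by induction that $(A_k,B_k)\in\mathcal{N}(\su(k))$ for all small $a>0$. The proposition then follows on letting $a\to0$. The case $k=2$ is in subsection \ref{ss:su2}.

We check the conditions of lemma \ref{le:trap}, other than nondegeneracy, for $(A_k,B_k)$, with $v_*=b_{k+1}$, $u_*=a\kappa(v_*)$ and $y_0=u_*-v_*$. Here
\[
F(u,v)=q(u,v)\prod_{j=3}^k(a\kappa(b_j)-u)(b_j-v).
\]
The polynomial $F(u,u-y_0)$ has the $k$ small roots $u_*$, $-u_*+O(a^2)$ and $a\kappa(b_j)$. Its other $k$ roots tend, as $a\to0$, to the distinct nonzero numbers $\pm b-v_*$ and $b_j-v_*$. So for small $a$ all roots are real and simple. Condition (a) holds because $1<\kappa(b_3)<\cdots<\kappa(b_{k+1})$. The branch through $u_*$ is parametrized by $u_0=a\kappa(v)$ and $y=a\kappa(v)-v$, so that
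\[
\partial_y^2u_0=\frac{a\kappa''(v)}{(1-a\kappa'(v))^3}>0.
\]
This is (b). Finally, $\alpha=a\alpha_1$ with $\alpha_1$ negative definite, $\beta$ is invertible, and neither $\alpha_1$ nor $\beta$ depends on $a$. Thus $\beta\alpha\beta+\alpha\beta\alpha=a\beta\alpha_1\beta+O(a^2)$, which gives (c).

Fix a small $a$. The polynomial $F$ is real for every helical pair, so all these conditions persist for nondegenerate pairs $(A',B')$ tending to $(A_k,B_k)$. Lemma \ref{le:trap} then gives elements of $\mathcal{N}(\su(k+1))$ tending to $(A_{k+1},B_{k+1})$.
\end{pf}

\subsection{The other semisimple algebras}

Let $\g$ be simple and not isomorphic to any $\su(N)$. Fix a Cartan subalgebra and a Weyl chamber. Let $\mathfrak{s}\simeq\su(2)$ be the subalgebra of the highest root, and let $\mathfrak{h}$ be its centralizer. Then (see \cite{Wo})
\begin{equation}\label{eq:wolf}
\g^{\C}=\mathfrak{s}^{\C}\oplus\mathfrak{h}^{\C}\oplus V,\qquad V=\C^2\otimes W,
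\end{equation}
where $W$ is a representation of $\mathfrak{h}$. The algebra $\mathfrak{h}$ is semisimple of rank $r-1$:
\[
\fl\begin{array}{c|ccccccc}
\g&\so(N),\ N\geq7&\mathfrak{sp}(N),\ N\geq2&\g_2&\mathfrak{f}_4&\mathfrak{e}_6&\mathfrak{e}_7&\mathfrak{e}_8\\ \hline
\mathfrak{h}&\su(2)\oplus\so(N-4)&\mathfrak{sp}(N-1)&\su(2)&\mathfrak{sp}(3)&\su(6)&\so(12)&\mathfrak{e}_7
\end{array}
\]
The weights of $V$ are roots of $\g$, and half of a root is never a root. So the weights $\nu$ of $W$ are nonzero, have multiplicity one and occur in pairs $\pm\nu$.

Let $(A',B')$ be a helical pair in $\mathfrak{h}$, with $B'$ in the Cartan subalgebra, and suppose that the eigenvalues $b_\nu$ of $\hat B'$ on $W$ are distinct. Note that $b_{-\nu}=-b_\nu\neq0$. Let $A'_{\nu\nu'}$ be the entries of $\hat A'$ in an orthonormal basis of weight vectors. We study the helical pairs
\begin{equation}\label{eq:family}
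\hat A=a\tau_1+s\hat A',\qquad \hat B=b\tau_3+t\hat B'
\end{equation}
of $\mathfrak{s}\oplus\mathfrak{h}$. The polynomial $Q_V$ is even in $\sigma$ and polynomial in $(a,b,s,t)$.

For $s=0$ it is the product of the quartics $q_\nu(\sigma)=q(\sigma,\sigma+tb_\nu)$. If $|tb_\nu|<b$, the roots of $q_\nu$ are real and analytic in $a$ near $0$, and they are
\begin{equation}\label{eq:roots}
\fl \pm a\kappa(tb_\nu)+O(a^2),\qquad -tb_\nu\pm b\mp\frac{4a^2b}{(b\mp tb_\nu)^2}+O(a^4).
\end{equation}
Their sum is $-2tb_\nu$. For $t=1$ and $\nu\neq\nu'$, put $m=(b_\nu+b_{\nu'})/2$ and $\rho=(b_\nu-b_{\nu'})/2$. Then
\begin{equation}\label{eq:diff}
q_\nu-q_{\nu'}=4\rho(\sigma^2-a^2)(\sigma+m),\qquad q_\nu(\pm a)=8a^2b^2.
\end{equation}
So, for $ab\neq0$, the two quartics have a common root only if
\[
R:=q_\nu(-m)=m^2(\rho^2-b^2)+a^2(9b^2-\rho^2)
\]
vanishes. If $|\rho|<b$, then $R\neq0$ for small $a>0$, whether or not $m=0$. We conclude:
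\begin{description}
\item[(S)] If $s=0$, $t=1$, $b>\max_\nu|b_\nu|$ and $a>0$ is small, the roots of $Q_V$ are real and simple.
\end{description}

\begin{lemma}\label{le:indW}
Suppose that each weight $\nu$ can be joined to $-\nu$ by a chain of weights in which consecutive members have a nonzero entry of $\hat A'$. Near a point $(a,b,s,t)$ where the roots $\pm\sigma_j$ of $Q_V$ are simple, suppose that $\Phi=\sum_jc_j\sigma_j$, with constant $c_j$, is the sum of a function of $(a,b)$ and a function of $(s,t)$. Then all $c_j$ vanish.
\end{lemma}

\begin{pf}
Rewrite $\Phi$ as a combination of all the roots, with opposite coefficients for opposite roots. The identities $\partial_a\partial_t\Phi=\partial_b\partial_s\Phi=0$ persist under analytic continuation. The set of $(a,b,s,t)\in\C^4$ where the roots are simple is connected, so we may work near a point as in {\bf (S)}.

{\it Step 1: the four roots of $q_\nu$ have the same coefficient.} Put $s=0$. The roots of $q_{-\nu}$ are the opposites of those of $q_\nu$, so $\Phi$ is twice the contribution of the weights with $b_\nu>0$. The coefficients of $a$ and $a^2$ in $\Phi$ do not depend on $t$.

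The functions $1$ and $\kappa(tb_\nu)$, $b_\nu>0$, are linearly independent, because the latter blow up at the distinct points $t=b/b_\nu$. By (\ref{eq:roots}), the coefficient of $a$ then shows that the two small roots of $q_\nu$ have the same coefficient $c_\nu$. Subtract $c_\nu$ times the sum of the four roots, which does not depend on $a$. Only the two other roots remain. Since the functions $1$ and $(b\mp tb_\nu)^{-2}$, $b_\nu>0$, are linearly independent, the coefficient of $a^2$ shows that these two roots also had coefficient $c_\nu$.

Now fix $t=1$ and let $S_\nu(a,b,s)$ be the sum of the four roots of $Q_V$ which continue those of $q_\nu$. We have shown that
\[
\Phi=\sum_\nu c_\nu S_\nu,\qquad c_{-\nu}=-c_\nu.
\]

{\it Step 2: the coefficient of $s^2$.} We have $Q_V=\det(M_0+sM_1)$. The matrix $M_0$ is block diagonal, its block $\nu$ being (\ref{eq:matrix}) with $u=\sigma$ and $v=\sigma+b_\nu$. Put $v'=\sigma+b_{\nu'}$, $f=2v'-v$ and $f'=2v-v'$. The block $(\nu,\nu')$ of $M_1$ is $A'_{\nu\nu'}(f+b\tau_3)$. Therefore
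\[
\mathrm{tr}\left((M_0^{-1}M_1)^2\right)=\sum_{\nu,\nu'}|A'_{\nu\nu'}|^2\frac{\Pi_{\nu\nu'}}{q_\nu q_{\nu'}},
\]
where
\begin{eqnarray*}
\fl \Pi_{\nu\nu'}=\sigma^2\left[(v-b)(v'-b)(f+b)(f'+b)+(v+b)(v'+b)(f-b)(f'-b)\right]\\
\fl \qquad+a^2\left[(v-3b)(v'+3b)(f-b)(f'+b)+(v+3b)(v'-3b)(f+b)(f'-b)\right].
\end{eqnarray*}
For a contour which encloses the roots of $q_\nu$ and no other root of $\det M_0$, the argument principle and an integration by parts give
\[
S_\nu(s)-S_\nu(0)=-\frac1{2\pi\mathrm{i}}\oint\log\det(1+sM_0^{-1}M_1)\,\mathrm{d}\sigma.
\]
Let $\Psi_{\nu\nu'}(a,b)$ be the sum of the residues of $\Pi_{\nu\nu'}/(q_\nu q_{\nu'})$ at the roots of $q_\nu$. This fraction is symmetric in $\nu,\nu'$ and is $O(\sigma^{-2})$ at infinity, so $\Psi_{\nu\nu}=0$ and $\Psi_{\nu'\nu}=-\Psi_{\nu\nu'}$. It is also unchanged under $(\sigma,\nu,\nu')\mapsto(-\sigma,-\nu,-\nu')$, which gives $\Psi_{-\nu',-\nu}=\Psi_{\nu\nu'}$. The coefficient of $s^2$ in $\Phi$ is thus
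\begin{equation}\label{eq:s2}
\sum_{b_\nu>b_{\nu'}}(c_\nu-c_{\nu'})\,|A'_{\nu\nu'}|^2\,\Psi_{\nu\nu'}(a,b),
\end{equation}
and it does not depend on $b$.

{\it Step 3: the poles of (\ref{eq:s2}).} At the simple roots of $q_\nu$ we may replace $q_{\nu'}$ by $q_{\nu'}-q_\nu$. By (\ref{eq:diff}) and the residue theorem, $\Psi_{\nu\nu'}$ is then the sum of the residues of
\[
\frac{\Pi_{\nu\nu'}}{4\rho\,q_\nu\,(\sigma^2-a^2)(\sigma+m)}
\]
at $\sigma=-m$, $\pm a$ and $\infty$. At $\sigma=-m$ we have $v=-v'=\rho$ and $f'=-f=3\rho$, and substitution gives
\[
\Pi_{\nu\nu'}(-m)=2(9\rho^2-b^2)R+36a^2(\rho^2-b^2)^2.
\]
Hence $\Psi_{\nu\nu'}$ is a rational function of $(a,b)$. It differs from
\[
\frac{9a^2(\rho^2-b^2)^2}{\rho\,(m^2-a^2)\,R}
\]
by a function whose denominator has only the factors $a$, $b$ and $m\pm a$. For a generic fixed $a$, its poles in $b\neq0$ are exactly the solutions of
\[
b^2=\rho^2\,\frac{m^2-a^2}{m^2-9a^2}.
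\]
The right-hand side, as a function of $a$, determines $\rho^2$ and $m^2$. So for generic $a$ the only terms of (\ref{eq:s2}) which can have these poles are those indexed by $(\nu,\nu')$ and $(-\nu',-\nu)$. They have the same function $\Psi$ and the same factor $c_\nu-c_{\nu'}$, so they cannot cancel each other. It follows that $c_\nu=c_{\nu'}$ whenever $A'_{\nu\nu'}\neq0$. The hypothesis now gives $c_\nu=c_{-\nu}=-c_\nu$.
\end{pf}

To verify the hypothesis of lemma \ref{le:indW}, we keep track of one more piece of information. For a semisimple $\g$ with a chosen Weyl chamber, define a subalgebra $\mathfrak{k}(\g)$ of full rank recursively. We put $\mathfrak{k}(\su(N))=\su(N)$, we put $\mathfrak{k}(\g)=\mathfrak{s}\oplus\mathfrak{k}(\mathfrak{h})$ in the situation (\ref{eq:wolf}), and we let $\mathfrak{k}$ respect direct sums. Let $\Gamma(\g)$ be the Weyl group of $\mathfrak{k}(\g)$.

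For a pair $(A,B)$ with $B$ regular, use the Cartan subalgebra and the chamber determined by $B$. Call the pair {\it full} if the reflections in those roots $\gamma$ for which the root component $A_\gamma$ is nonzero generate a group containing $\Gamma(\g)$. This is an open condition.

\begin{lemma}\label{le:chain}
If $(A',B')$ is full in $\mathfrak{h}$, then the hypothesis on chains in lemma \ref{le:indW} holds.
\end{lemma}

\begin{pf}
If $A'_\gamma\neq0$, the $\gamma$-string joins $\nu$ to its reflection in $\gamma$ through nonzero entries of $\hat A'$, because the weights have multiplicity one. So it suffices to show that $-\nu\in\Gamma(\mathfrak{h})\nu$. By the table, $\mathfrak{k}(\mathfrak{h})$ is a sum of copies of $\su(2)$, and so $-1\in\Gamma(\mathfrak{h})$, except in two cases.

If $\g=\mathfrak{e}_6$, then $\mathfrak{k}(\mathfrak{h})=\su(6)$ and $W=\bigwedge^3\C^6$, whose weights form a single orbit. If $\g=\so(4j+2)$, $j\geq2$, then $\mathfrak{k}(\mathfrak{h})=\su(2)\oplus\so(4)^{j-2}\oplus\so(6)$ and $W=\C^2\otimes\C^{4j-2}$. Each weight is the sum of a weight of $\C^2$ and a weight of the vector representation of one orthogonal summand. The Weyl groups of these two summands reverse the two signs.
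\end{pf}

\begin{prop}\label{pr:all}
Let $\g$ be compact and semisimple, and let $B_0\in\g$. Then $(0,B_0)$ is a limit of full nondegenerate pairs.
\end{prop}

\begin{pf}
We use induction on the rank. It suffices to treat a dense set of $B_0$, so we take $B_0$ regular.

For $\su(N)$ we apply proposition \ref{pr:su}. If $B$ is regular and $\mathfrak{c}(A,B)=0$, the roots with $A_\gamma\neq0$ have no common kernel. They are then the edges of a connected graph on $N$ vertices, and the corresponding transpositions generate the symmetric group. So the pair is full.

If $\g$ is not simple, we take sums of pairs in its simple summands. The frequencies of different summands depend on separate parameters. In a linear relation, the contribution of each summand is therefore constant. It is also homogeneous of degree one in $(A,B)$, so it is zero. Lemma \ref{le:crit} applies.

In the remaining case we use (\ref{eq:wolf}) for the chamber of $B_0$, and write $\hat B_0=b\tau_3+\hat B'_0$. We may assume that the eigenvalues $b_\nu$ of $\hat B_0'$ on $W$ are distinct. The numbers $b+b_\nu$ are the values at $B_0$ of the roots in $V$ having positive scalar product with the highest root. Such roots are positive, so $b>\max_\nu|b_\nu|$. Fix an arbitrarily small $a>0$ for which {\bf (S)} holds and $(a\tau_1,b\tau_3)$ is nondegenerate in $\mathfrak{s}$.

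By induction there is a full nondegenerate pair $(A',B')$ in $\mathfrak{h}$ as close to $(0,B'_0)$ as we wish. After a small conjugation, $B'$ lies in the fixed Cartan subalgebra. Consider the helical pairs
\[
\hat A=a\tau_1+\hat A'(\lambda'),\qquad \hat B=b\tau_3+\hat B'(\lambda'),
\]
with $(a,b,\lambda')$ varying in a small ball. They are full. Since $B$ is regular, $\mathfrak{c}(A,B)$ lies in $\mathfrak{s}\oplus\mathfrak{h}$, so it is zero. The elements $\hat\theta=4ab^2\tau_1+\hat\theta'$ and $\hat\mu=-4a^2b\tau_3+\hat\mu'$ are regular in $\g$, because $\theta'$ and $\mu'$ are small and regular in $\mathfrak{h}$. The real polynomial $Q_V$ has real simple roots, by {\bf (S)} and continuity.

The frequencies are those of $\mathfrak{s}$, those of $\mathfrak{h}$ and the positive roots of $Q_V$. Suppose that they satisfy a linear relation. For $(s,t)$ near $(1,1)$, the pairs (\ref{eq:family}) belong to our family up to conjugation. On them, the frequencies of $\mathfrak{s}$ depend only on $(a,b)$ and those of $\mathfrak{h}$ only on $(s,t)$. By lemmas \ref{le:indW} and \ref{le:chain}, the roots of $Q_V$ do not occur in the relation. What remains is a relation for $\mathfrak{s}\oplus\mathfrak{h}$, which is trivial by the argument for direct sums. Lemma \ref{le:crit} completes the induction.
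\end{pf}

%%--------------------------------------------------------
\section{Invariant tori near the geodesics}

In this section we state the main theorem and then sharpen one of its consequences in rank one.

\subsection{Compact Lie groups}

The geodesic $x_0\exp(tY_0)$ is the cubic with initial data $(x_0,Y_0,0,0)\in\mathcal{M}$.

\begin{theorem}\label{th:main}
Let $G$ be a compact connected Lie group of dimension $n>0$ and rank $r$, with a bi-invariant metric.
\begin{itemize}
\item[(i)] Suppose that $G$ is semisimple. Let $x_0\in G$, $Y_0\in\g$ and $\varepsilon>0$. Every neighbourhood of $(x_0,Y_0,0,0)$ in $\mathcal{M}$ contains a set of positive measure of points which lie on KAM tori, of dimension $n+r$, and whose cubics satisfy
\begin{equation}\label{eq:est}
\fl \mathrm{dist}(Y(t),\Ad_GY_0)+|\dot Y(t)|+|\ddot Y(t)|<\varepsilon\qquad\mbox{for all }t\in\R.
\end{equation}
These cubics have the form (\ref{eq:form}), with $\Theta$ analytic and $\omega\in\R^{n-r}$ Diophantine.
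\item[(ii)] If $G$ is not semisimple, the initial data of the cubics of bounded speed form a set of measure zero.
\end{itemize}
\end{theorem}

\begin{pf}
Let $\mathcal{V}$ be an open neighbourhood of $(x_0,Y_0,0,0)$. Let $\mathcal{U}$ be the set of points of $(G\times G)\cdot\mathcal{V}$ at which $\mathrm{dist}(Y,\Ad_GY_0)+|\xi|+|\theta|<\varepsilon$. It is open, $(G\times G)$-invariant and contains $P(0,-Y_0)$. By proposition \ref{pr:all}, it contains $P(A,B)$ for some nondegenerate pair. By proposition \ref{pr:kam}, the KAM tori contained in $\mathcal{U}$ cover a set of positive measure. Their union is $(G\times G)$-invariant, and countably many translates of $\mathcal{V}$ cover $\mathcal{U}$. So these tori cover a subset of $\mathcal{V}$ of positive measure. This proves (i).

If $\g$ has a nonzero centre, the central component of $Y(t)$ is a polynomial of degree at most two, by (\ref{eq:quadratic}). It is bounded only if the central components of $\xi$ and $\theta$ vanish at $t=0$. This proves (ii).
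\end{pf}

\begin{remark}
The estimate (\ref{eq:est}) controls the speed and the acceleration. It does not say that $x(t)$ stays near the given geodesic. Nor can it hold for all initial data near a geodesic, since geodesics reparametrized by cubic polynomials are cubics. Note also that rescaling time preserves the union of the KAM tori and multiplies the measure by an arbitrary positive factor. So for semisimple $G$ the KAM tori cover a set of infinite measure.
\end{remark}

\subsection{The rotation group and the spheres}

For $SO(3)$ the reduced system has two degrees of freedom, so an invariant torus can confine the orbits inside it. The argument below is an instance of Arnold's perpetual adiabatic invariance \cite{Ar}. In this case the system of \cite{ACC} describes a classical spin coupled to a particle, and its averaged form is due to Berry and Robbins \cite{BR}. The argument also gives invariant tori for $S^2$, where they had been observed numerically \cite{BCSK}.

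\begin{theorem}\label{th:sphere}
On $SO(3)$ with a bi-invariant metric, and on the round sphere $S^N$ with $N\geq2$, every neighbourhood of the initial data of a geodesic contains a nonempty open set of initial data of cubics whose speed is bounded on $\R$.
\end{theorem}

\begin{pf}
It suffices to treat geodesics of speed $\rho_0>0$. Identify $\so(3)$ with $\R^3$ and the cross product. Put $\rho=|Y|$, $\mathbf{n}=Y/\rho$, $p=\dot\rho$ and $\ell=\langle\theta,\mathbf{n}\rangle=\langle\mu,\mathbf{n}\rangle$. Let $\theta_\perp$ and $\mu_\perp$ be the components orthogonal to $\mathbf{n}$, and let $\phi$ be the angle from $\theta_\perp$ to $\mu_\perp$ about $\mathbf{n}$. Since $Y\times\xi=\theta_\perp-\mu_\perp$,
\begin{equation}\label{eq:so3}
H=\frac{p^2}2+\ell\rho+\frac{|\theta_\perp|^2+|\mu_\perp|^2-2|\theta_\perp||\mu_\perp|\cos\phi}{2\rho^2}.
\end{equation}
Here $|\theta_\perp|^2=|\theta|^2-\ell^2$ and $|\mu_\perp|^2=|\mu|^2-\ell^2$, and $|\theta|$, $|\mu|$ are constants of motion. From (\ref{eq:ham}) and $\rho^2\dot{\mathbf{n}}=(\theta-\mu)\times\mathbf{n}$ we find
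\[
\dot p=-\ell+\frac{|\theta_\perp-\mu_\perp|^2}{\rho^3},\qquad \dot\ell=-\frac{|\theta_\perp||\mu_\perp|\sin\phi}{\rho^2},
\]
\[
\dot\phi=\rho+\frac{\ell}{\rho^2}\left[\left(\frac{|\theta_\perp|}{|\mu_\perp|}+\frac{|\mu_\perp|}{|\theta_\perp|}\right)\cos\phi-2\right].
\]
These are Hamilton's equations for (\ref{eq:so3}) in the pairs $(\rho,p)$ and $(\phi,\ell)$.

Put $p=\varepsilon\tilde p$, $|\theta|=\varepsilon c_1$, $|\mu|=\varepsilon c_2$ and $H=\varepsilon^2E$, with $(c_1,c_2,E)$ near $(1,1,2/\rho_0^2)$. On compact subsets of the half-plane $\rho>0$, equation (\ref{eq:so3}) gives $\ell=O(\varepsilon^2)$, and so $\dot\phi=\rho+O(\varepsilon^2)$. Solve (\ref{eq:so3}) for $\ell$ and use $\phi$ as time. Then $(\rho,\tilde p)$ moves according to the analytic, $2\pi$-periodic Hamiltonian $-\ell/\varepsilon$. Its period map is exact symplectic and differs by $O(\varepsilon^2)$ from the flow for time $2\pi\varepsilon$ of
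\[
\bar K=\frac1\rho\left(\frac{\tilde p^2}2+\frac{c_1^2+c_2^2}{2\rho^2}-E\right).
\]
For small $l>0$, the set $\{\bar K\leq-l\}$ is a compact disc with regular boundary, and $(\rho_0,0)$ lies in its interior. Its area $\mathcal{A}(l)$ is analytic and tends to infinity as $l\to0$. We can therefore fix a small $l$ with $\mathcal{A}''(l)\neq0$. Since $-\mathcal{A}'(l)$ is the period of the boundary orbit, this is the twist condition.

Moser's small twist theorem \cite{SM} states that an analytic exact symplectic map $(\varphi,I)\mapsto(\varphi+\varepsilon\omega(I),I)+O(\varepsilon^2)$ of an annulus, with $\omega'\neq0$, has invariant curves encircling the annulus when $\varepsilon$ is small. Our bounds are uniform in $(c_1,c_2,E)$ near the chosen value. So the period map has an invariant curve close to the boundary of the disc, and the region inside this curve is invariant. Let $O_\varepsilon$ be the set of $(Y,\xi,\theta)$ for which $(\rho,\tilde p,c_1,c_2,E)$ lies in a fixed small open neighbourhood of $(\rho_0,0,1,1,2/\rho_0^2)$. For small $\varepsilon$, the set $O_\varepsilon$ is open and rotation invariant, and all its cubics have bounded speed. It contains points with $|Y|=\rho_0$, $|\theta|=|\mu|$ and $\xi,\theta=O(\varepsilon)$. This proves the theorem for $SO(3)$ and for $S^3=SU(2)$.

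A cubic on a sphere is determined, up to isometry, by the Gram matrix of $\dot x$, $\mathrm{D}\dot x/\mathrm{d}t$ and $\mathrm{D}^2\dot x/\mathrm{d}t^2$ at $t=0$. It stays in any great sphere tangent to these three vectors, so whether its speed is bounded depends only on this matrix and not on $N$. On $S^3$ the three vectors are the left translates of $Y$, $\xi$ and $-(\theta+\mu)/2$, and their determinant is $(|\mu|^2-|\theta|^2)/2$. The Gram map from $(\R^3)^3$ onto the positive semidefinite matrices is the quotient by $O(3)$, so it is open. The image of $O_\varepsilon$ is thus relatively open, and it contains matrices of rank at most two close to $\mathrm{diag}(\rho_0^2,0,0)$. For every $N\geq2$, its preimage in the space of initial data on $S^N$ is an open set of cubics of bounded speed. As $\varepsilon\to0$, this set comes arbitrarily close to each geodesic of speed $\rho_0$.
\end{pf}

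When the reduced system has more than two degrees of freedom, its Lagrangian tori no longer separate the energy levels. We do not know whether the set of cubics of bounded speed has interior points on a simple group of rank at least two. It would also be interesting to extend theorem \ref{th:main} to all symmetric spaces of compact type.

%%--------------------------------------------------------
\end{document}
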